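\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\mC}{\bm{C}}
\newcommand{\HH}{\bm{H}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nm}{N_{\mathrm{mom}}}
\newcommand{\Na}{N_{\mathrm{all}}}

\title{Limits of Copula Active Subspaces: A Truncation-Error Floor and the Statistical-Query Cost of Accurate Reduction on Random Subspaces of Fixed Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Copula Active Subspaces (\textsc{Cas}), due to Chen and van Leeuwen, approximates a $d$-dimensional copula by a function of $r$ linear combinations of the Gaussianized coordinates. We show that, on a generic subspace, the accuracy of this reduction limits the detectability of the dependence. Let $r$ be fixed, $d$ large, and the subspace uniformly random. With high probability, every copula has KL truncation error at least a constant times $d^{1-k}$ times the squared norm of its degree-$k$ Hermite moments, for each fixed $k$. This order is attained for every $k\ge2$. Now let the error be at most $\eps$, where $d^{-O(1)}\le\eps\le d^{-1}$. An algorithm making at most $e^{\sqrt d}$ statistical queries needs sample size of order at least $\eps^{-1/4}$ to detect any dependence. If the active coordinates have enough bounded moments, it needs order $\sqrt{d/\eps}$, and so do polynomial statistics of fixed degree. These bounds hold for every such copula, even one chosen after the subspace in order to help the algorithm. For each budget of $\exp(d^\beta)$ queries, $\frac12\le\beta<1$, we determine this best-case sample size, up to constants under the moment bound and up to logarithms without it. The matching examples have exactly Gaussian marginals and satisfy the regularity assumption of \textsc{Cas}.
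\end{abstract}

\section{Introduction}\label{sec:intro}

Chen and van Leeuwen \cite{CAS1} estimate a non-Gaussian noise density in two steps. They transform each coordinate to a standard Gaussian, which gives a law $\pi$ on $\RR^d$. They then keep the law of $r$ linear combinations $V^\top Z$ and replace the remaining directions by independent Gaussian noise. The resulting model $\pi_V$ satisfies
\begin{equation}\label{eq:upper}
\Err(\pi,V):=\KL(\pi\,\|\,\pi_V)\le\tfrac12\tr\bigl((I-VV^\top)\mC\bigr),
\end{equation}
where $\mC$ is the covariance of the copula score. Stage~1 of their method estimates the leading eigenspace of $\mC$ from a low-degree Hermite fit. Their identification lemma \cite[Lem.~4.2]{CAS1} shows that, when $\Err(\pi,V)=0$, a population fit with all interactions finds the right subspace as soon as its own second-moment matrix has rank $r$.

One would like to extend this to approximate low rank and to high dimension, with a guarantee that accurate reductions can be found efficiently. We show that on a generic subspace the opposite relation holds. The reduced model has non-Gaussian marginals unless the law of $V^\top Z$ looks Gaussian along each of the $d$ rows of $V$. The law $\pi$ has exactly Gaussian marginals, so it must differ from its reduction by enough to repair all $d$ of them. A small truncation error therefore removes the low-order moments that efficient procedures use. We determine the size of this effect.

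\paragraph{Related work}
Inequality \eqref{eq:upper} is the bound of certified dimension reduction \cite{Zahm}. Versions for an estimated score appear in \cite{BBM} and in Part~II \cite{CAS2}, which also analyzes the sampling error. Li et al.\ \cite{Li} give a lower bound on $\Err$ from the first two moments, and it vanishes for centered isotropic laws. The supplement of \cite{CAS1} computes the marginals of $\pi_V$ and bounds the deviation of each by the right side of \eqref{eq:upper}. That computation is our starting point. It is classical in tomography that exact agreement of sufficiently many projections forces agreement of low-order moments, and proximity of the laws \cite{KR96}.

The law $\pi_V$ is the model of non-Gaussian component analysis \cite{Blanchard}. For a hidden law that matches the Gaussian moments below order $k$, a sample size near $d^{k/2}$ is known to be necessary for statistical queries \cite{DKS,DKRS} and for low-degree methods \cite{DH}; see also \cite{DKLP} for polynomial threshold tests. The closest result is that of Diakonikolas, Kane, Ren and Sun \cite{DKRS}. There the hidden law is assumed to match moments, exactly or approximately, and is fixed before the subspace is drawn, and the complement is exactly Gaussian. Here none of these is assumed: hardness follows from the accuracy of the reduction. We borrow the Hermite expansion of a query and the use of the norm as a test from \cite{DKRS}, and polynomial moment correction from \cite{DKS}. Hypercontractivity was applied to averages over random subspaces in \cite{KlR}.

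\paragraph{Contributions}
All results are for fixed rank and hold with high probability for a uniformly random subspace in high dimension.
\begin{enumerate}
\item \emph{A floor on the truncation error.} Every copula satisfies $\Err(\pi,V)\gtrsim d^{1-k}\sum_{|\alpha|=k}(\EE_\pi H_\alpha)^2$ for each fixed degree $k$. This limits what Stage~1 can fit (Theorem~\ref{thm:floor}, Corollary~\ref{cor:stage1}).
\item \emph{A best-case cost of detection.} Every copula with polynomially small error $\eps\le1/d$ is hard to tell from independence by statistical queries. Under a moment bound the same is true for polynomial statistics of fixed degree (Theorems~\ref{thm:poly} and~\ref{thm:sq}).
\item \emph{Matching examples.} Regular copulas attain the floor and the statistical-query bounds, the assumption-free bound up to logarithms (Theorem~\ref{thm:examples}).
\end{enumerate}

Section~\ref{sec:floor} proves the floor, Section~\ref{sec:cost} derives the cost of detection, and Section~\ref{sec:examples} gives the examples. Longer proofs are in the appendices.

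\section{A floor on the truncation error}\label{sec:floor}

\subsection{Copula laws and their reductions}

Write $\gamma_n$ for the standard Gaussian law on $\RR^n$ and for its density, and $G,G'$ for independent standard Gaussian vectors. A \emph{copula law} is a probability law $\pi=f\gamma_d$ whose $d$ marginals equal $\gamma_1$. Independence is the case $\pi=\gamma_d$. When $f$ is positive and smooth, $\mC:=\EE_\pi[\nabla\log f\,\nabla\log f^\top]$. The lower bounds need no smoothness.

Let $V\in\RR^{d\times r}$ have orthonormal columns $v_1,\dots,v_r$, rows $a_1,\dots,a_d$, and orthonormal completion $V_\perp$. Put $P:=VV^\top$, and for $Z\sim\pi$ put $U:=V^\top Z$ and $W:=V_\perp^\top Z$. The reduced model $\pi_V$ is the law of $VU+V_\perp G$ with $G$ independent of $U$. By the chain rule,
\begin{equation}\label{eq:chain}
\Err(\pi,V)=\EE\,\KL(\pi_{W\mid U}\,\|\,\gamma_{d-r})\le\KL(\pi\,\|\,F\gamma_d)
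\end{equation}
for every density $F$ that depends on $V^\top z$ alone. A \emph{Haar} matrix $V$ is uniformly distributed among matrices with orthonormal columns.

Let $h_k$ and $H_\alpha$ be the orthonormal univariate and multivariate Hermite polynomials. We collect those of degree $k$ in the symmetric tensor
\[
\HH_k(x):=\EE(x+\ii G)^{\otimes k}/\sqrt{k!},\qquad\text{and set}\qquad T_k:=\EE_\pi\HH_k(U).
\]
Tensors carry the Euclidean norm. The map $A\mapsto\langle A,\HH_k\rangle$ is an isometry from symmetric $k$-tensors onto the span of $\{H_\alpha:|\alpha|=k\}$ in $L^2(\gamma_n)$, and $\langle\xi^{\otimes k},\HH_k(x)\rangle=h_k(\xi\cdot x)$ for unit $\xi$. All tensor moments of $G'+\ii G$ of positive order vanish, so
\begin{equation}\label{eq:cond}
\EE\,\HH_k(Vu+V_\perp G)=V^{\otimes k}\HH_k(u).
\end{equation}
On $\RR^n$ we have $\EE|G|^k\le(n+k)^{k/2}$, and the definition gives
\begin{equation}\label{eq:growth}
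\|\HH_k(x)\|\le\frac{(|x|+\sqrt{n+k})^k}{\sqrt{k!}},\qquad
\|\HH_k(x)-\HH_k(y)\|\le C_k|x-y|\bigl(|x|+|y|+\sqrt n\bigr)^{k-1}.
\end{equation}
Throughout, $c$, $C$ and the constants in $\lesssim$, $\gtrsim$, $\asymp$ depend only on the parameters declared fixed. They never depend on $d$, $\eps$, the sample size, or the copula law.

\subsection{The lower bound}

Call $V$ \emph{$(K,\kappa)$-spread} if, for $1\le k\le K$ and every symmetric $k$-tensor $T$ on $\RR^r$,
\begin{equation}\label{eq:spread}
\sum_{i:\,|a_i|\le2/\sqrt d}\langle T,a_i^{\otimes k}\rangle^2\ge\kappa\,d^{1-k}\|T\|^2.
\end{equation}

\begin{lemma}[Random subspaces are spread]\label{lem:spread}
Fix $r$ and $K$. There is $\kappa>0$ such that a Haar matrix is $(K,\kappa)$-spread with probability at least $1-Ce^{-cd}$.
\end{lemma}

\noindent\emph{Proof.} See Appendix~\ref{app:haar}.

\begin{theorem}[Truncation-error floor]\label{thm:floor}
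Fix $K$ and $\kappa>0$, and let $V$ be $(K,\kappa)$-spread. For every copula law $\pi$ and $1\le k\le K$,
\begin{equation}\label{eq:floor}
\|T_k\|^2\le\sum_{|\alpha|=k}(\EE_\pi H_\alpha)^2\le C\,d^{k-1}\,\Err(\pi,V).
\end{equation}
\end{theorem}

\begin{proof}
The middle term is $\|\EE_\pi\HH_k(Z)\|^2$, and $\HH_k(U)=(V^\top)^{\otimes k}\HH_k(Z)$ gives the first inequality. Assume that $\Err:=\Err(\pi,V)$ is finite.

Talagrand's inequality \cite{Tal} bounds the squared quadratic Wasserstein distance from a law $\nu$ to $\gamma_n$ by $2\KL(\nu\|\gamma_n)$. Apply it to $\pi_{W\mid U=u}$, choosing the optimal couplings measurably in $u$ \cite[Cor.~5.22]{Vil}. By \eqref{eq:chain} we obtain $Z\sim\pi$ and $Z'=VU+V_\perp W'\sim\pi_V$ with
\[
\EE|Z-Z'|^2\le2\Err .
\]
The coordinates of $Z$ are standard Gaussian, so by Minkowski's inequality $|Z|/\sqrt d$ has bounded moments of every fixed order. The same holds for $|Z'|/\sqrt d$, because $|Z'|\le|Z|+|W'|$.

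Suppose $|a_i|\le2/\sqrt d$. Then $Z_i'$ is the sum of $a_i\cdot U$, which is at most $2|Z|/\sqrt d$ in modulus, and a centered Gaussian of variance at most one. Hence $Z_i'$ has bounded moments too. By \eqref{eq:cond}, $\EE h_k(Z_i')=\langle T_k,a_i^{\otimes k}\rangle$, whereas $\EE h_k(Z_i)=0$. Cauchy--Schwarz and \eqref{eq:growth} with $n=1$ give
\[
\langle T_k,a_i^{\otimes k}\rangle^2\lesssim\EE(Z_i-Z_i')^2 .
\]
Summing over these $i$ and using \eqref{eq:spread} yields $\|T_k\|^2\lesssim d^{k-1}\Err$. Finally $\|\EE\HH_k(Z')\|=\|T_k\|$ by \eqref{eq:cond}, and \eqref{eq:growth} with $n=d$ gives $\|\EE\HH_k(Z)-\EE\HH_k(Z')\|^2\lesssim d^{k-1}\Err$.
\end{proof}

The transport inequality lets the $d$ marginal discrepancies be added. Bounding each one separately by the joint divergence would lose a factor $d$.

\subsection{Consequence for Stage 1}

With infinitely many samples, Stage~1 of \cite{CAS1} fits the score $\sum_{\alpha\in\Lambda}\theta_\alpha\nabla H_\alpha$, where $\Lambda$ consists of the indices with $2\le|\alpha|\le K$ and at most a given number of nonzero entries. Its coefficients are $\theta=(\bm A+\bm R)^{-1}\bm b$, with
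\[
\bm A_{\alpha\alpha'}=\EE_\pi[\nabla H_\alpha\cdot\nabla H_{\alpha'}],\qquad
\bm b_\alpha=|\alpha|\,\EE_\pi H_\alpha,\qquad
\bm R=\kappa_0\|\bm A\|_{\rm op}\operatorname{diag}(|\alpha|^2).
\]
The formula for $\bm b$ uses that $H_\alpha$ is an eigenfunction of the Ornstein--Uhlenbeck generator.

\begin{corollary}[Size of the fitted score]\label{cor:stage1}
Under the hypotheses of Theorem~\ref{thm:floor}, with $K\ge2$ and $\kappa_0>0$, the mean squared norm of the fitted score is at most $C\kappa_0^{-1}d^{K-1}\Err(\pi,V)$.
\end{corollary}

\begin{proof}
The diagonal entry of $\bm A$ at $\alpha=(2,0,\dots,0)$ equals $2$, so $\bm R\succeq8\kappa_0I$. Thus $\theta^\top\bm A\theta\le\bm b^\top(\bm A+\bm R)^{-1}\bm b\le|\bm b|^2/(8\kappa_0)$, and \eqref{eq:floor} bounds $|\bm b|^2$.
\end{proof}

At a fixed penalty, the degree-$K$ fit therefore tends to zero once $\Err=o(d^{1-K})$, however strong the dependence. If $\Err=0$, then $\bm b=0$, so the rank hypothesis of \cite[Lem.~4.2]{CAS1} fails on a spread subspace.

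\section{The cost of detecting an accurate reduction}\label{sec:cost}

This section replaces Stage~1 by two general classes of procedures. Both are given the exact Gaussianized coordinates, and they are asked only to tell $\pi$ from independence. The law $\pi$ may depend on $V$ and on the procedure in any way.

\subsection{Polynomial statistics}

The first class consists of fixed-degree polynomials of the whole sample, as in the low-degree method \cite{KWB}. It contains the entries of the empirical Stage-1 system in exact coordinates and all their fixed-degree polynomial combinations.

\begin{theorem}[Polynomial statistics]\label{thm:poly}
Fix $r$, $K$ and $M$. Let $0<\eps\le1/d$ and $\zeta:=N\sqrt{\eps/d}\le1$. Let $\Psi$ be a polynomial of degree at most $K$ in $N$ observations, with mean $0$ and variance $1$ under $\gamma_d^{\otimes N}$. With probability at least $1-C\sqrt\zeta-Ce^{-cd}$ over a Haar matrix $V$, every copula law with $\Err(\pi,V)\le\eps$ and $\EE_\pi|U|^{2K}\le M$ satisfies
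\[
\bigl|\EE_{\pi^{\otimes N}}\Psi\bigr|\le C\zeta^{1/4}\bigl(1+\EE_{\pi^{\otimes N}}\Psi^2\bigr)^{1/2}.
\]
\end{theorem}

\noindent\emph{Proof.} See Appendix~\ref{app:poly}.

\medskip
For $N=o(\sqrt{d/\eps})$, the dependence thus moves the mean of $\Psi$ by a vanishing fraction of the larger of its two standard deviations.

\subsection{Statistical queries}

A \emph{query} is a measurable function $\phi:\RR^d\to[0,1]$. Let $\Delta$ be the Hellinger distance between Bernoulli laws,
\[
\Delta(p,q)^2:=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2 .
\]
An answer $y\in[0,1]$ is \emph{admissible at sample size $N$} if $\Delta(y,\EE_\pi\phi)^2\le1/N$. A statistical-query algorithm chooses queries adaptively and must succeed for all admissible answers. We have
\begin{equation}\label{eq:hell}
|p-q|\le\Delta(p,q),\qquad \Delta(p,q)^2\asymp\min\Bigl\{\frac{(p-q)^2}{p(1-p)},\,|p-q|\Bigr\}.
\end{equation}
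The first relation is Cauchy--Schwarz. For the second, take $p\le\frac12$ by symmetry and use $(\sqrt p+\sqrt q)^2\asymp p+|p-q|$. Up to a constant factor in $N$, this is therefore the $\mathrm{VSTAT}(N)$ oracle of \cite{FGRVX}, whose accuracy is that of an average over $N$ observations.

Fix $\beta\in[\frac12,1)$ and put $L:=d^\beta$ and $s:=\sqrt{d/L}$. We allow $e^L$ queries. The two thresholds are
\begin{equation}\label{eq:thresholds}
\Nm:=\min_{k\ge2}\ s^{2k}\max\Bigl\{1,\frac1{\eps d^{k-1}}\Bigr\},\qquad
\Na:=\min_{k=4,6,8,\dots}\max\Bigl\{s^{k-2},\frac{s^k}{\sqrt{\eps d^{k-1}}}\Bigr\}.
\end{equation}
A maximum of two numbers is at least any weighted geometric mean of them, so
\begin{equation}\label{eq:envelope}
\Nm\ge(d/\eps)^{1-\beta},\qquad\text{and}\qquad \Na\ge\eps^{-1/4}\ \text{ when }\beta=\tfrac12 .
\end{equation}
The first is an equality at $\eps=d^{-1},d^{-2},d^{-3},\dots$, and the second at $\eps=d^{-2},d^{-4},\dots$

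\begin{theorem}[Best-case statistical-query bound]\label{thm:sq}
Fix $r$, $\beta$, $M$ and an integer $J\ge1$. Let $d$ be sufficiently large and $d^{-J}\le\eps\le d^{-1}$. Take any list of at most $e^L$ queries. With probability at least $1-2e^{-L}$ over a Haar matrix $V$, the following holds for every query $\phi$ in the list and every copula law with $\Err(\pi,V)\le\eps$:

\emph{(i)} $\Delta(\EE_\pi\phi,\EE_{\gamma_d}\phi)^2\le C/\Na$;

\emph{(ii)} if also $\EE_\pi|U|^{2J+4}\le M$, then $\Delta(\EE_\pi\phi,\EE_{\gamma_d}\phi)^2\le C/\Nm$.
\end{theorem}

\noindent\emph{Proof.} See Appendix~\ref{app:sq}.

\begin{corollary}[Subspace and density estimation]\label{cor:algo}
In the setting of Theorem~\ref{thm:sq}, let $N\le\Na/C$ for the laws in \emph{(i)}, or $N\le\Nm/C$ for those in \emph{(ii)}. Let a randomized adaptive algorithm make at most $e^L-1$ queries and return an orthonormal $\widehat V\in\RR^{d\times r}$ and a density $\widehat\pi\le e^\tau\gamma_d$, where $\tau>0$. Answer each query by its mean under independence. Then $\EE\|\widehat V^\top V\|_F^2=r^2/d$. With probability at least $1-2e^{-L}$, for all the laws $\pi$ concerned, these answers are admissible at sample size $N$ and
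\[
\KL(\pi\,\|\,\widehat\pi)\ge\KL(\pi\,\|\,\gamma_d)-2\tau N^{-1/2}-e^{-\tau}.
\]
\end{corollary}

\begin{proof}
With these answers the queries and the output are independent of $V$, and $\EE P=(r/d)I$. Put $g:=\max\{\log(\widehat\pi/\gamma_d),-\tau\}$. Condition on the algorithm's randomness and apply Theorem~\ref{thm:sq} to its queries together with $(g+\tau)/(2\tau)$. Jensen's inequality gives $\EE_{\gamma_d}g\le\log(1+e^{-\tau})\le e^{-\tau}$. By \eqref{eq:hell}, $\EE_\pi\log(\widehat\pi/\gamma_d)\le\EE_\pi g\le e^{-\tau}+2\tau N^{-1/2}$.
\end{proof}

Below the threshold, the estimated subspace is as good as a random one. For $1\ll\tau\ll\sqrt N$, the estimated density gains $o(1)$ nats over the product of the marginals. Taking $J$ large shows that exact rank-$r$ dependence on a Haar subspace needs a superpolynomial sample size in this model.

\section{Example problems}\label{sec:examples}

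The examples satisfy the accuracy requirement in its stronger form, with the right side of \eqref{eq:upper} at most $\eps$. The thresholds are therefore the same for the true error and for the certified one. Call a copula law \emph{regular} if $f\ge\frac12$ is smooth and $f$ and $\nabla f$ are bounded. Regular laws satisfy \cite[Assumption~2.1]{CAS1}.

\begin{theorem}[The bounds are attained]\label{thm:examples}
Fix $r$, $\beta$ and $J$. There is a random list of at most $e^L$ queries, independent of the Haar matrix $V$, such that the following holds with probability tending to one as $d\to\infty$. For each $\eps\in[d^{-J},d^{-1}]$ there are regular copula laws $\pi_1,\pi_2$ with $\frac12\tr((I-P)\mC)\le\eps$ and these properties.

\emph{(i)} Under $\pi_1$, each moment of $|U|$ is bounded uniformly in $d$ and $\eps$. Some query in the list has $\Delta(\EE_{\pi_1}\phi,\EE_{\gamma_d}\phi)^2\ge c/\Nm$.

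\emph{(ii)} Some query in the list has $\Delta(\EE_{\pi_2}\phi,\EE_{\gamma_d}\phi)^2\ge c\,(\log d)^{-J-3}/\Na$.

\emph{(iii)} Let $\beta=\frac12$. Then one fixed function of $|z|$ can replace the list in \emph{(ii)}. If $\eps=d^{1-k}$ with $k\ge4$ even, two fixed functions of $|z|$ can replace it in \emph{(i)}.

\emph{(iv)} If $\eps=d^{1-k}$ for an integer $k\ge2$, then under $\pi_1$
\[
\|T_k\|\asymp\KL(\pi_1\|\gamma_d)\asymp\lambda_r(\mC)\asymp\tr\mC\asymp1,
\]
where $\lambda_r$ is the $r$-th largest eigenvalue.
\end{theorem}

\noindent\emph{Proof.} See Appendix~\ref{app:examples}.

\medskip
Suppose a query has $\Delta>2/\sqrt N$. The test that reports dependence when some answer is farther than $1/\sqrt N$ from its independence value is then correct under both laws. Hence $\Nm$ is the best-case sample size up to constants, for every sufficiently large moment bound $M$. Without a moment bound, $\Na$ is the best-case sample size up to a power of $\log d$.

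Part (iv) shows that the factor $d^{k-1}$ in \eqref{eq:floor} is optimal. It also shows that the difficulty does not come from weak dependence or a small spectral gap. Since $\lambda_r(\mC)\asymp1$ and $\tr((I-P)\mC)\le2\eps$, the copula active subspace is within angle $O(\sqrt\eps)$ of the span of $V$. In these examples the law of $v_1\cdot Z$ tends to a fixed non-Gaussian law. A search over all half-spaces, a class of VC dimension $d+1$, therefore detects the dependence from $O(d)$ observations. With at most $e^{\sqrt d}$ queries the sample size is of order $d^{k/2}$.

Both examples start from a density that varies only along the span of $V$, and then repair its marginals. In Example~1 the first non-Gaussian moment comes from a bounded perturbation. In Example~2 it comes from rare values of $|U|$ of order $s\log d$, which are easier to detect for the same marginal discrepancy.

\section{Limitations and scaling}

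Some condition on the subspace is needed. If $v_1$ and $v_2$ have disjoint supports, the Gaussian law with covariance $I+\frac12(v_1v_2^\top+v_2v_1^\top)$ is a copula law with $\Err=0$ at rank two and $T_2\ne0$. The rank also matters. When $r(r+1)/2>d$, some nonzero quadratic form vanishes on all the rows, and no $V$ is $(2,\kappa)$-spread. The experiments of \cite{CAS1} use $r=4$ and mix eight coordinates, so they lie outside the regime studied here and are consistent with it. We have not computed the constants or their growth in $r$, $K$ and $J$.

Section~\ref{sec:cost} concerns errors $\eps\le1/d$ and two restricted models of computation. It does not rule out every polynomial-time algorithm, and it is not a finite-sample analysis of the full \textsc{Cas} implementation. The matching upper bounds are for detection, in exact Gaussianized coordinates. The logarithmic gap for $\Na$ remains open.

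\section{Conclusion}

On a random subspace of fixed rank, dependence of unit strength at Hermite degree $k$ forces a truncation error of order at least $d^{1-k}$. A smaller error moves the dependence to higher degrees, where it is more costly to detect. With bounded active moments and polynomially small error $\eps\le1/d$, algorithms making at most $e^{\sqrt d}$ statistical queries need $N^2\eps\gtrsim d$ for every copula, and regular examples attain this relation. Guarantees for \textsc{Cas} that avoid this cost must use additional structure in the subspace, a growing rank, a larger error, or procedures outside these models.

\appendix

\section{Random subspaces}\label{app:haar}

Represent a Haar matrix as $V=\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma\in\RR^{d\times r}$ has independent standard Gaussian rows $g_i$.

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
With $\Sigma:=\Gamma^\top\Gamma/d$ we have $a_i=d^{-1/2}\Sigma^{-1/2}g_i$. A nonzero form cannot vanish on a ball, so $T\mapsto\EE[\langle T,g_1^{\otimes k}\rangle^2\one_{|g_1|\le1}]$ is positive definite on the finite-dimensional space of symmetric $k$-tensors. Apply Hoeffding's inequality to the entries of its empirical version, and Bernstein's inequality to the entries of $\Sigma$. With probability at least $1-Ce^{-cd}$, we get $\frac14I\preceq\Sigma\preceq4I$ and
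\[
\frac1d\sum_{i:\,|g_i|\le1}\langle T,g_i^{\otimes k}\rangle^2\ge c\|T\|^2\qquad\text{for all symmetric $T$ and all $k\le K$.}
\]
Then $|g_i|\le1$ implies $|a_i|\le2/\sqrt d$. Apply the display to $(\Sigma^{-1/2})^{\otimes k}T$, whose norm is at least $2^{-k}\|T\|$.
\end{proof}

\begin{lemma}[Projection of a fixed tensor]\label{lem:proj}
Let $V,V'$ be independent Haar matrices and $\sigma:=\|V^\top V'\|_{\rm op}$. For every $k$-tensor $A$ on $\RR^d$, not necessarily symmetric,
\[
\EE\|(V^\top)^{\otimes k}A\|^2\le\|A\|^2\,\EE\sigma^k .
\]
Moreover $\EE\sigma^q\le(r\sqrt{q/d})^q$ for $q=1$ and for real $q\ge2$. For fixed $r,n$ and large $d$, $\EE(1-\sigma^2)^{-n}\le C$.
\end{lemma}

\begin{proof}
Let $A$ be a unit eigenvector of $\EE P^{\otimes k}$ for its largest eigenvalue $\lambda$. Put $b:=\|P^{\otimes k}A\|$, and define $P'$ and $b'$ from $V'$. The conditional law of $\sigma$ given $V$ does not depend on $V$. By symmetry and $2bb'\le b^2+b'^2$,
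\[
\lambda^2=\EE\langle P^{\otimes k}A,P'^{\otimes k}A\rangle\le\EE[\sigma^kbb']\le\EE[\sigma^kb^2]=\lambda\,\EE\sigma^k .
\]
This proves the first claim. Each of the $r^2$ entries of $V^\top V'$ has the law of $G_1/|G|$. Its $L^q$ norm is at most $\sqrt{(q-1)/d}$ for $q\ge2$. Bounding $\sigma$ by the Frobenius norm gives the second claim, and the case $q=1$ follows from $q=2$.

For the last claim, take $P'$ to be the projection on the first $r$ coordinates. The eigenvalues of $V^\top(I-P')V$ lie in $[0,1]$ and the smallest is $1-\sigma^2$. Thus $1-\sigma^2\ge\det(\Gamma_2^\top\Gamma_2)/\det(\Gamma^\top\Gamma)$, where $\Gamma_2$ consists of the last $d-r$ rows of $\Gamma$. By Gram--Schmidt, each determinant is a product of $r$ independent chi-squared variables with between $d-2r$ and $d$ degrees of freedom. After division by $d$, these have bounded moments of every fixed positive or negative order. Cauchy--Schwarz completes the proof.
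\end{proof}

We also use Gaussian hypercontractivity \cite[Thm.~5.10]{Jan}: a polynomial $g$ of degree at most $k$ satisfies $\|g\|_{L^q(\gamma_n)}\le(q-1)^{k/2}\|g\|_{L^2(\gamma_n)}$ for $q\ge2$.

\section{Polynomial statistics: proof of Theorem~\ref{thm:poly}}\label{app:poly}

Assume that $V$ is $(2K,\kappa)$-spread. The moment bound and Theorem~\ref{thm:floor} give, for $1\le k\le2K$ and all the laws concerned,
\[
\|T_k\|^2\le C\min\{1,\eps d^{k-1}\}\le Cd^{k/2}\sqrt{\eps/d}=:t_k^2 .
\]
Put $t_0:=1$. Let $\Psi'$ be a polynomial of degree at most $2K$ with Gaussian mean zero, and expand it as
\[
\Psi'=\sum_{\bm k}\Bigl\langle A_{\bm k},\bigotimes_{n=1}^N\HH_{k_n}(z^{(n)})\Bigr\rangle,\qquad\sum_{\bm k}\|A_{\bm k}\|^2=\|\Psi'\|_{L^2(\gamma)}^2,
\]
where $1\le|\bm k|=\sum_nk_n\le2K$. By \eqref{eq:cond},
\[
\bigl|\EE_{\pi_V^{\otimes N}}\Psi'\bigr|\le X(V):=\sum_{\bm k}\|(V^\top)^{\otimes|\bm k|}A_{\bm k}\|\prod_nt_{k_n}.
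\]
The variable $X$ does not depend on $\pi$. Minkowski's inequality, Lemma~\ref{lem:proj} and Cauchy--Schwarz give
\[
\frac{\EE X^2}{\|\Psi'\|_{L^2(\gamma)}^2}\lesssim\sum_{\bm k}\prod_nt_{k_n}^2d^{-k_n/2}\le\bigl(1+C\sqrt{\eps/d}\bigr)^N-1\lesssim\zeta .
\]
Apply this to $\Psi$ and to $\Psi^2-1$, whose norm is at most $3^K$ by hypercontractivity. By Markov's inequality, outside an event of probability $C\sqrt\zeta$ we have $|\EE_{\pi_V^{\otimes N}}\Psi|\le\zeta^{1/4}$ and $\EE_{\pi_V^{\otimes N}}\Psi^2\le2$ for all the laws concerned.

For two densities $p,q$, Cauchy--Schwarz and $\int(\sqrt p-\sqrt q)^2\le\KL(p\|q)$ give
\[
|\EE_p\Psi-\EE_q\Psi|^2\le2\KL(p\|q)\,(\EE_p\Psi^2+\EE_q\Psi^2).
\]
Take $p=\pi^{\otimes N}$ and $q=\pi_V^{\otimes N}$. Their divergence is at most $N\eps\le\zeta$, because $\eps\le1/d$. The theorem follows. \qed

\section{Statistical queries: proof of Theorem~\ref{thm:sq}}\label{app:sq}

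The law $\pi$ may depend on $V$, so we need a pointwise estimate on the conditional mean of a query. We use the expansion of \cite{DKRS}, in a form that loses no power of $d$.

Write $\phi=p_0+\sum_{k\ge1}\langle A_k,\HH_k\rangle$ in $L^2(\gamma_d)$ with $A_k$ symmetric. Then $\varsigma^2:=\sum_k\|A_k\|^2\le p_0(1-p_0)$. Put $B_k:=(V^\top)^{\otimes k}A_k$. By \eqref{eq:cond}, the function $g(u):=\EE\phi(Vu+V_\perp G)$ has the expansion $p_0+\sum_{k\ge1}\langle B_k,\HH_k\rangle$ in $L^2(\gamma_r)$.

\begin{lemma}[Conditional mean of a query]\label{lem:query}
Fix $r$, $\beta$ and $K$. There is $\rho>0$ such that, for large $d$ and each query, the following holds with probability at least $1-e^{-2L}$. For $1\le m\le K$ we have $\|B_m\|\le C\varsigma s^{-m}$ and, for almost every $u$,
\[
\Bigl|g(u)-p_0-\sum_{1\le k<m}\langle B_k,\HH_k(u)\rangle\Bigr|\le C\varsigma\Bigl(\frac{1+|u|}s\Bigr)^m+\one\{|u|>\rho s\}.
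\]
\end{lemma}

\begin{proof}
The case $\varsigma=0$ is trivial. In the first three steps we divide the tensors by $\varsigma$, so that $\|A_k\|\le1$. Note that $s\le d^{1/4}$ and $s\to\infty$.

\emph{Coefficients of degree $k\le L$.} Put $\Phi(x):=\langle A_k,x^{\otimes k}\rangle$ and $q:=3L/k\ge3$. From $x^{\otimes k}=\EE(x+\ii G+G')^{\otimes k}$ we get
\[
\Phi(x)=\sum_{j\le k/2}\binom k{2j}\sqrt{(k-2j)!}\;\bigl\langle A_k,\ \EE G^{\otimes2j}\otimes\HH_{k-2j}(x)\bigr\rangle .
\]
Here $\|\EE G^{\otimes2j}\|^2=\EE(G\cdot G')^{2j}=(2j-1)!!\,\EE|G|^{2j}\le(2kd)^j$. Hypercontractivity applied to each term gives
\[
\|\Phi(G)\|_q\le\sum_j\binom k{2j}(2kd)^{j/2}(qk)^{(k-2j)/2}\le\bigl((2kd)^{1/4}+\sqrt{3L}\bigr)^k .
\]
The direction $\theta=G/|G|$ is independent of $|G|$, and $\||G|^k\|_q\ge d^{k/2}$. Hence $\|\Phi(\theta)\|_q\le((2k/d)^{1/4}+\sqrt3/s)^k$.

On $\RR^r$, the top Hermite component of $\langle B_k,x^{\otimes k}\rangle=\Phi(Vx)$ has squared norm $k!\|B_k\|^2$, and $\EE|G|^{2k}\le(2r)^kk!$. So $\|B_k\|^2$ is at most $(2r)^k$ times the average of $\Phi(Vx)^2$ over unit vectors $x\in\RR^r$. Each $Vx$ has the law of $\theta$, and Minkowski's inequality bounds the $L^q$ norm of $\|B_k\|$ by $(2r)^{k/2}\|\Phi(\theta)\|_q$. Markov's inequality at $e^k$ times this bound gives
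\begin{equation}\label{eq:Bk}
\|B_k\|\le\bigl[C\bigl((k/d)^{1/4}+1/s\bigr)\bigr]^k
\end{equation}
except with probability $e^{-kq}=e^{-3L}$. The constant is independent of $k$. This contains the claim on $\|B_m\|$.

\emph{Their sum.} By \eqref{eq:growth} and \eqref{eq:Bk}, $\|B_k\|\,\|\HH_k(u)\|\le y_k^k$ for $k\le L$, where
\[
y_k:=C\bigl((k/d)^{1/4}+1/s\bigr)\bigl(1+|u|/\sqrt k\bigr).
\]
Since $(k/d)^{1/4}\le\min\{s^{-1/2},k^{1/4}/s\}$, we have both $y_k\le2C(s^{-1/2}+|u|/s)$ and $y_k\le2Ck(1+|u|)/s$. Choose $\rho\le1$ so that the first bound is at most $\frac12$ for $|u|\le\rho s$ and large $d$. For these $u$,
\[
\sum_{m\le k\le L}y_k^k\le\sum_{k\ge m}2^{m-k}\Bigl(\frac{2Ck(1+|u|)}s\Bigr)^m\lesssim\Bigl(\frac{1+|u|}s\Bigr)^m .
\]

\emph{Degrees $k>L$.} Here $\sigma^k\le\sigma^{L/2}e^{-k(1-\sigma^2)/4}\lesssim\sigma^{L/2}(k(1-\sigma^2))^{-r-4}$. Lemma~\ref{lem:proj} and Cauchy--Schwarz give $\EE\|B_k\|^2\lesssim k^{-r-4}(r/s)^{L/2}$. Therefore
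\[
\EE\sum_{k>L}(k+1)^{r/2}\|B_k\|\le C(r/s)^{L/4}\le e^{-6L}
\]
for large $d$, and the sum is at most $e^{-3L}$ except with probability $e^{-3L}$. The inequality $|h_n(x)|\le e^{x^2/4}$ \cite{Ind} gives $\|\HH_k(u)\|\le(k+1)^{r/2}e^{|u|^2/4}$. As $s^2\le L$, these degrees contribute at most $e^{-2L}\le s^{-m}$ for $|u|\le\rho s$.

\emph{Conclusion.} The total failure probability is at most $(L+1)e^{-3L}\le e^{-2L}$. On $|u|\le\rho s$ the Hermite series converges absolutely, hence to $g$ almost everywhere, and the claim follows. On $|u|>\rho s$ we use $|g-p_0|\le1$. Each term with $k<m$ is at most $C\varsigma((1+|u|)/s)^k\lesssim\varsigma((1+|u|)/s)^m$ there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Take $K=J+3$. With probability at least $1-2e^{-L}$, $V$ is $(K,\kappa)$-spread and Lemma~\ref{lem:query} holds for all the queries. Fix a query and a law, and put $p:=\EE_\pi\phi$ and $p_1:=\EE_{\pi_V}\phi=\EE_\pi g(U)$. Data processing gives $\Delta(p,p_1)^2\le\Err(\pi,V)\le\eps$.

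Integrate the lemma against the law of $U$, which has a density. Theorem~\ref{thm:floor} gives $s^{-k}\|T_k\|\lesssim s^{-k}\sqrt{\eps d^{k-1}}$, and the right side increases with $k$. For $2\le m\le K$ we obtain
\begin{equation}\label{eq:master}
|p_1-p_0|\lesssim\varsigma\Bigl[s^{1-m}\sqrt{\eps d^{m-2}}+s^{-m}\bigl(1+\EE_\pi|U|^m\bigr)\Bigr]+\pi(|U|>\rho s).
\end{equation}

\emph{(i)} For even $m$, expand the polynomial $|u|^m$ in Hermite polynomials. Theorem~\ref{thm:floor} gives $\EE_\pi|U|^m\lesssim1+\sqrt{\eps d^{m-1}}$. Also $\eps\le\sqrt\eps\le s^{-m}\sqrt{\eps d^{m-1}}$. Markov's inequality, \eqref{eq:master}, \eqref{eq:hell} and the triangle inequality for $\Delta$ then give
\[
\Delta(p,p_0)^2\lesssim s^{-m}\bigl(1+\sqrt{\eps d^{m-1}}\bigr).
\]
Let $k$ be the even integer with $d^{1-k}<\eps\le d^{3-k}$, so that $4\le k\le K$. The choices $m=k-2$ and $m=k$ give $\Delta(p,p_0)^2\lesssim\min\{s^{2-k},s^{-k}\sqrt{\eps d^{k-1}}\}\le1/\Na$.

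\emph{(ii)} Let $m$ satisfy $d^{1-m}<\eps\le d^{2-m}$, so that $3\le m\le J+2$. Then $\EE_\pi|U|^{2m}\lesssim1$ and $\pi(|U|>\rho s)\lesssim s^{-2m}$. Use $\varsigma^2\le p_0(1-p_0)$, and apply the first or the second bound in the minimum of \eqref{eq:hell} according to which summand of \eqref{eq:master} is larger. This gives
\[
\Delta(p,p_0)^2\lesssim\eps+s^{2-2m}\eps d^{m-2}+s^{-2m}.
\]
The first term is at most the second, because $s^{2m-2}\le d^{(m-1)/2}\le d^{m-2}$. The last two are the reciprocals of the terms $k=m-1$ and $k=m$ in the definition of $\Nm$.
\end{proof}

\section{The examples: proof of Theorem~\ref{thm:examples}}\label{app:examples}

In this appendix, unmarked expectations and norms of functions on $\RR^d$ refer to $\gamma_d$. A quantity is \emph{negligible} if it is $O(d^{-n})$ for every fixed $n$. Let $Qh(z):=\EE h((z+G)/\sqrt2)$. This Ornstein--Uhlenbeck operator is self-adjoint in $L^2(\gamma_d)$.

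\subsection{Restoring the marginals}

The step that restores positivity below is adapted from the rounding of transport plans in \cite{AWR}. The smoothing step uses the reverse logarithmic Sobolev inequality \cite[\S5.5]{BGL}, whose short proof we include.

\begin{lemma}[A regular copula near a reduced density]\label{lem:repair}
Let $F\ge\frac12$ be a bounded density relative to $\gamma_d$ that depends on $V^\top z$ alone. Put $S:=\sum_i(\EE[F\mid z_i]-1)$ and suppose $\|S\|_q\le C_qd^{-1/2}$ for every $q<\infty$. Then there is a regular copula law $\pi$ such that, up to negligible errors,
\begin{gather}
\tr((I-P)\mC)\le3\|S\|_2^2,\qquad\tr\mC\le3\|S\|_2^2+\log\|F\|_\infty,\label{eq:tail}\\
\EE_\pi\phi-\EE\phi=\tfrac12\EE[(F-1-S)\,Q\phi]\quad\text{whenever }|\phi|\le1.\label{eq:transfer}
\end{gather}
If $F\le\frac32$, then \eqref{eq:transfer} also holds whenever $|\phi(z)|\le(1+|z|)^n$ with $n$ fixed.
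\end{lemma}

\begin{proof}
\emph{Exact marginals.} The signed function $f_0:=F-S$ has $\EE[f_0\mid z_i]=1$ for all $i$. The mass of its negative part is negligible, since
\[
\eta:=\EE f_0^-\le\EE[|S|\one_{|S|>1/2}]\le2^{q-1}\|S\|_q^q\quad\text{for every }q\ge1.
\]
Put $n_i:=\EE[f_0^-\mid z_i]$, $\vartheta:=(1+\sum_in_i)^{-1}$ and $g:=\vartheta f_0^+$. Because $\EE[f_0^+\mid z_i]=1+n_i$, we have $\EE[g\mid z_i]\le1$. Because $1-\vartheta\le\sum_in_i/(1+n_i)$, we have
\[
\EE[(1-\vartheta)f_0^+]\le d\eta,\qquad\EE[1-\vartheta]\le d\eta .
\]
The deficits $\delta_i:=1-\EE[g\mid z_i]$ lie in $[0,1]$ and have a common mean $\delta\le d\eta$. Set $g':=\delta^{1-d}\prod_i\delta_i$, or $g':=0$ if $\delta=0$. Then $f_1:=g+g'$ is a bounded copula density, and $\|f_1-f_0\|_1\le3d\eta$.

\emph{Divergence.} The log-sum inequality gives
\[
f_1\log\frac{f_1}F\le g\log\frac g{(1-\delta)F}+g'\log\frac{g'}{\delta F}.
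\]
The mean of the second term is at most $\delta\log(2\delta^{-d})$, which is negligible. The mean of the first is at most $\EE\ell(g)$, where $\ell(x):=x\log(x/F)-x+F$. The function $\ell$ is convex, with $\ell(0)=F$ and $\ell(x)\le(x-F)^2/F$. Since $|f_0^+-F|\le|S|$,
\[
\ell(g)\le2S^2+(1-\vartheta)F\le3S^2+(1-\vartheta)(f_0^++1).
\]
Hence $\KL(f_1\gamma_d\|F\gamma_d)\le3\|S\|_2^2$ up to a negligible error.

\emph{Smoothing.} Let $f:=\frac12+\frac12Qf_1$ and $\pi:=f\gamma_d$. The operator $Q$ preserves Gaussian marginals, and $\nabla Qh(z)=\EE[G\,h((z+G)/\sqrt2)]$ for bounded $h$. So $\pi$ is a regular copula law.

For bounded $h\ge0$, the vector $\nabla Qh(z)/Qh(z)$ is the mean of the law with density $h((z+\cdot)/\sqrt2)/Qh(z)$ relative to the Gaussian. By Talagrand's inequality, its squared norm is at most twice the divergence of that law from the Gaussian. Multiplying by $Qh(z)$ and integrating gives
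\[
\EE\bigl[|\nabla Qh|^2/Qh\bigr]\le2\,\EE\bigl[h\log(h/\EE h)\bigr].
\]
Now $Q$ is the product of its versions in the variables $u$ and $w$. Apply the display in $w$ for each $u$. By convexity of $(x,y)\mapsto|x|^2/y$, smoothing in $u$ does not increase the integrated left side. With \eqref{eq:chain},
\[
\tr((I-P)\mC)=\EE\frac{|\nabla_wf|^2}f\le\frac12\EE\frac{|\nabla_wQf_1|^2}{Qf_1}\le\Err(f_1\gamma_d,V)\le\KL(f_1\gamma_d\|F\gamma_d).
\]
Applying the display in all variables gives $\tr\mC\le\KL(f_1\gamma_d\|\gamma_d)\le\KL(f_1\gamma_d\|F\gamma_d)+\log\|F\|_\infty$. This proves \eqref{eq:tail}.

The error in \eqref{eq:transfer} is $\frac12\EE[(f_1-f_0)Q\phi]$, which is negligible for $|\phi|\le1$. In general its square is at most $\|f_1-f_0\|_1\,\EE[(f_1+F+|S|)|Q\phi|^2]$. For $F\le\frac32$ and $\phi$ of polynomial growth the last factor is $d^{O(1)}$, because $f_1\gamma_d$ has Gaussian marginals.
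\end{proof}

\subsection{The common construction}

The minima in \eqref{eq:thresholds} are attained at some $k\le J+3$, since their terms increase for $k\ge J+2$. Each column of $V$ has the law of $G/|G|$. So, with probability tending to one,
\begin{equation}\label{eq:flat}
\max_{i,l}|V_{il}|\le d^{-1/3},\qquad\sum_iV_{il}^{2k}\le Cd^{1-k}\quad(l\le r,\ k\le J+3).
\end{equation}

Let $\psi\ge-\frac12$ be bounded and supported in $[-d^{1/3},d^{1/3}]$, with $\int x^j\psi\,d\gamma_1=0$ for $0\le j<k$. Put
\[
F(z):=1+\frac1r\sum_{l=1}^r\psi(v_l\cdot z),\qquad\mu:=\int|x|^k|\psi|\,d\gamma_1 .
\]
With $a:=(1-V_{il}^2)^{1/2}$, Bayes' formula gives
\[
\EE[\psi(v_l\cdot z)\mid z_i]=\int\psi(x)\,\mathcal K(V_{il}x,z_i)\,d\gamma_1(x),\qquad
\mathcal K(y,z_i):=\frac{\gamma_1((z_i-y)/a)}{a\,\gamma_1(z_i)} .
\]
For $|y|\le1$ we have $|\partial_y^k\mathcal K|\lesssim(1+|z_i|)^ke^{|z_i|}$. The Taylor terms in $y$ of order below $k$ integrate to zero, so the conditional mean is at most $C\mu|V_{il}|^k(1+|z_i|)^ke^{|z_i|}$ in modulus. The $d$ summands $S_i$ of $S$ are independent and centered. The Marcinkiewicz--Zygmund inequality $\|\sum_iS_i\|_q^2\le C_q\sum_i\|S_i\|_q^2$, valid for $q\ge2$, and \eqref{eq:flat} give
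\begin{equation}\label{eq:S}
\|S\|_q\le C_q\,\mu\,d^{(1-k)/2}.
\end{equation}
Both examples will have $\mu\lesssim c_0\sqrt{\eps d^{k-1}}$, with $c_0$ a small fixed constant. Lemma~\ref{lem:repair} then applies and gives $\frac12\tr((I-P)\mC)\le\eps$.

Let $\psi_0,\dots,\psi_k$ be polynomials restricted to $[-1,1]$ with $\int x^j\psi_n\,d\gamma_1=\one_{j=n}$ for $0\le j,n\le k$. They exist because the monomials are linearly independent on that interval.

For the queries, draw $\lfloor e^L/3\rfloor$ independent uniform unit vectors $\theta$. For each one use
\[
\tfrac12(1+\cos\theta\cdot z),\qquad\tfrac12(1+\sin\theta\cdot z),\qquad\one\{\theta\cdot z>(\log d)^{2/3}\}.
\]
The density of $V^\top\theta$ on the unit ball is at least $cd^{r/2}(1-|y|^2)^{d/2}$. The event
\begin{equation}\label{eq:good}
\frac1{4\sqrt r\,s}\le v_l\cdot\theta\le\frac1{2\sqrt r\,s}\qquad(1\le l\le r)
\end{equation}
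therefore has probability at least $ce^{-L/4}$. With probability tending to one it holds for some $\theta$ in the list, which we now fix.

\subsection{Example 1: a bounded perturbation}

Let $k$ attain the minimum in $\Nm$. If $\eps=d^{1-k}$ for an integer $k$, this is that integer. Take
\[
\psi:=t\psi_k,\qquad t:=c_0\min\{1,\sqrt{\eps d^{k-1}}\}.
\]
For small $c_0$ we have $|\psi|\le\frac12$. Also $\mu\lesssim t$ and $t^2s^{-2k}\asymp1/\Nm$. Let $\pi_1$ be the law given by Lemma~\ref{lem:repair}.

\emph{Part (i).} Apply \eqref{eq:transfer} to $\phi=|V^\top z|^n$. Since $\|F-1-S\|_2\lesssim1$ and $\|\phi\|_2\lesssim1$, the moments of $|U|$ are bounded.

Next put $\xi:=\theta/\sqrt2$ and $\widetilde\psi(y):=e^{y^2/2}\int e^{\ii yx}\psi\,d\gamma_1$. Gaussian integration gives
\[
\EE\bigl[(F-1-S)\,Qe^{\ii\theta\cdot z}\bigr]=\frac{e^{-1/2}}r\sum_l\Bigl[\widetilde\psi(v_l\cdot\xi)-\sum_i\widetilde\psi(V_{il}\xi_i)\Bigr].
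\]
For $|y|\le1$ we have $\widetilde\psi(y)=t(\ii y)^k/k!+O(t|y|^{k+1})$. By \eqref{eq:good}, the terms $\widetilde\psi(v_l\cdot\xi)$ have the same leading phase, and their sum has modulus of order $ts^{-k}$. By \eqref{eq:flat} and $k\ge2$, the other terms total $O(td^{-k/3})=o(ts^{-k})$. So the mean of the cosine or the sine query moves by at least $cts^{-k}$, and \eqref{eq:hell} gives (i).

\emph{Part (iii) for $\pi_1$.} Let $\beta=\frac12$, let $k\ge4$ be even, and put $\phi:=e^{\ii|z|^2/\sqrt d}$. Then
\[
\EE[(F-1)Q\phi]=(1-2\ii/\sqrt d)^{-(d-1)/2}\int e^{\ii x^2/\sqrt d}\,Q\psi\,d\gamma_1 .
\]
The first factor has modulus at least $e^{-1}$. The function $Q\psi$ is bounded by $Ct$, its moments below order $k$ vanish, and its $k$-th moment is $2^{-k/2}t$. The integral thus has modulus of order $td^{-k/4}=ts^{-k}$. By \eqref{eq:S}, $|\EE[S\,Q\phi]|\lesssim td^{(1-k)/2}=o(td^{-k/4})$. The real and imaginary parts of $\phi$, rescaled to $[0,1]$, are the two queries.

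\emph{Part (iv).} Now $t=c_0$, and $\psi$ does not depend on $d$. By \eqref{eq:transfer}, for each fixed $\chi$ of polynomial growth on $\RR^r$,
\[
\EE_{\pi_1}\chi(U)\longrightarrow\int\chi\bar f\,d\gamma_r,\qquad\bar f(u):=1+\frac1{2r}\sum_lQ\psi(u_l).
\]
The limit has a nonzero Hermite moment of degree $k$, so $\|T_k\|\asymp1$. It differs from $\gamma_r$, so Pinsker's inequality gives $\KL(\pi_1\|\gamma_d)\gtrsim1$. The logarithmic Sobolev inequality and \eqref{eq:tail} give $2\KL(\pi_1\|\gamma_d)\le\tr\mC\lesssim1$.

The function $Q\psi$ is bounded and nonconstant, so its derivative is nonconstant, and $\partial_1\bar f,\dots,\partial_r\bar f$ are linearly independent. Choose smooth compactly supported $\chi_j$ with $\int\chi_j\,\partial_l\bar f\,d\gamma_r=\one_{j=l}$. For a unit vector $x\in\RR^r$, put $\chi:=\sum_jx_j\chi_j$. Integration by parts gives
\[
\EE_{\pi_1}\bigl[\chi(U)\,(Vx)\cdot\nabla\log f\bigr]=\EE_{\pi_1}\bigl[(x\cdot U)\chi(U)-x\cdot\nabla\chi(U)\bigr]\longrightarrow1,
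\]
uniformly in $x$. By Cauchy--Schwarz, $V^\top\mC V\succeq cI$. Hence $\lambda_r(\mC)\ge c$.

\subsection{Example 2: rare large values}

Let the even integer $k\ge4$ attain the minimum in $\Na$. Put $R:=s\log d$, and let $\omega$ be the uniform density on $\{R\le|x|\le2R\}$. Take
\[
\psi:=t\Bigl[\frac\omega{\gamma_1}-\sum_{j=0}^{k-2}\Bigl(\int x^j\omega\,dx\Bigr)\psi_j\Bigr],\qquad
t:=c_0\min\bigl\{R^{2-k},\,R^{-k}\sqrt{\eps d^{k-1}}\bigr\}.
\]
The moments of $\psi$ up to order $k-2$ vanish by construction, and the moment of order $k-1$ vanishes because $\omega$ is symmetric. For small $c_0$ we have $\psi\ge t\omega/\gamma_1-\frac12$. Also $2R\le d^{1/3}$ for large $d$, and
\[
\mu\lesssim tR^k\le c_0\sqrt{\eps d^{k-1}},\qquad t\ge c_0(\log d)^{-k}/\Na .
\]
Let $\pi_2$ be the law given by Lemma~\ref{lem:repair}.

For (ii) take $\phi:=\one\{\theta\cdot z>(\log d)^{2/3}\}$. For (iii), where $\beta=\frac12$, take $\phi:=\one\{|z|^2>d+\sqrt d\log d\}$. In both cases $\EE\phi$ is negligible, by the Gaussian and chi-squared tail bounds, and so is $\|Q\phi\|_2$. Since $F\ge(t/r)(\omega/\gamma_1)(v_1\cdot z)$, equation \eqref{eq:transfer} gives, up to a negligible error,
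\[
\EE_{\pi_2}\phi\ge\frac t{2r}\,\Pr\bigl(\phi(Y)=1\bigr),\qquad Y:=Xv_1/\sqrt2+Y_0 .
\]
Here $X\sim\omega$, and $Y_0$ is an independent centered Gaussian vector with covariance $I-\frac12v_1v_1^\top$.

For the first query, $X\ge R$ and $\theta\cdot Y_0\ge0$ hold together with probability $\frac14$, and then $\theta\cdot Y\gtrsim\log d$ by \eqref{eq:good}. For the second, with probability tending to one, $(v_1\cdot Y)^2\ge R^2/4=\sqrt d(\log d)^2/4$ and the squared norm of the remaining components is at least $d-\sqrt d\log d$. In both cases $\EE_{\pi_2}\phi\gtrsim t$. Therefore
\[
\Delta(\EE_{\pi_2}\phi,\EE\phi)^2\ge\bigl(\sqrt{\EE_{\pi_2}\phi}-\sqrt{\EE\phi}\bigr)^2\gtrsim t .
\]
This proves (ii) and the remaining claim of (iii). \qed

\end{document}
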